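# EXPONENTIAL AND MODIFIED BARRIER MULTIPLIERS WITH DYNAMIC SCALING: CONVERGENCE AND FINITE LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lagrangian Transformation (LT) method with exact minimization for smooth convex problems whose optimal set is nonempty and bounded. Our class of transformations contains the exponential function and the logarithmic and hyperbolic modified barrier functions, without quadratic extrapolation or regularization. The exponential case is the multipliers method with the dynamic scaling rule of Tseng and Bertsekas.

For every fixed penalty parameter, the whole sequence of multipliers converges to a dual solution if one exists, and its norm tends to infinity otherwise. Neither Slater's condition nor uniqueness is required. In the first case the sequence has finite length, so the constraint violations and the errors in the objective are summable over all iterations.

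The main tool is a finite length theorem for sequences in $\mathbb R^q$ that are self-contracted only up to an arbitrary multiple of the squared step and satisfy a one-sided separation condition. We also show that with the unmodified log-sigmoid and CHKS transformations, which lie outside our class, the multipliers can converge to a vector that is not a dual solution.

**Keywords.** Lagrangian transformation, exponential multipliers method, dynamic scaling, second order $\varphi$-divergence, self-contracted sequences.

## 1. Introduction

The LT method of Polyak [10] penalizes each constraint on a scale proportional to its current Lagrange multiplier. Tseng and Bertsekas [16] studied this dynamic scaling for the exponential multipliers method. They obtained quadratic convergence for linear programs and left the general convex case unsettled.

Later work went in two directions.

One direction concerns limit points. Ben-Tal and Zibulevsky [2] proved their optimality for a family of penalty/barrier methods. Related results are due to Auslender, Teboulle and Ben-Tiba [1], Silva, Eckstein and Humes [14] and Polyak [9]. In [10] the transformation is continued to the left by a quadratic function. Under Slater's condition this gives convergence in value, with the bound $O(s^{-1/2})$ for the best constraint violation and duality gap in $s$ steps.

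The other direction adds a quadratic term to the dual kernel. This restores a Fejér inequality, and then the whole dual sequence converges [1], [13].

For the original exponential method, and for the modified barrier functions (MBF) of [8] with dynamic scaling, convergence of the whole sequence has to our knowledge remained open. The difficulty is that a multiplier close to zero can make a long jump that gains almost nothing in the dual function. Such a jump can increase the distance to a dual solution, and the usual ascent estimate does not bound it.

We prove three statements about these methods, for exact minimization and a nonempty bounded primal optimal set.

First, the multipliers converge to a dual solution whenever one exists, and their norms tend to infinity otherwise. This is the alternative that Rockafellar [12] established for the quadratic augmented Lagrangian.

Second, when a dual solution exists, $\sum_s\|\lambda^{s+1}-\lambda^s\|<\infty$. No error bound, second order condition or analyticity is needed.

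Third, in the same case the constraint violations and duality gaps of the actual iterates are summable. In particular the best-iterate bound $O(s^{-1/2})$ becomes $o(s^{-1})$. For the exponential method, every strictly decreasing summable sequence occurs as a sequence of violations.

The proofs rest on a geometric theorem. A sequence is self-contracted if no step increases the distance to a later term. Bounded self-contracted sequences in $\mathbb R^q$ have finite length. This goes back to Manselli and Pucci [7] and to Daniilidis, David, Durand-Cartagena and Lemenant [5], and it covers the quadratic prox method (see also [3]). Stepanov and Teplitskaya [15] treated arbitrary norms, and [6] allows a small relative error in the distance inequality. The errors in the LT method are not small, so we need a different argument. We use induction on the number of directions in which distant later terms are seen.

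The paper is organized as follows. Section 2 fixes the problem and the assumptions. Section 3 introduces the transformations and derives two inequalities for one LT step. Section 4 proves the geometric theorem, and section 5 applies it to the LT method. Section 6 gives the counterexample for transformations with bounded derivative. Section 7 lists remaining questions.

## 2. Statement of the problem and basic assumptions

Let $f$ and $-c_1,\dots,-c_q$ be convex and continuously differentiable on $\mathbb R^n$, and put $c=(c_1,\dots,c_q)$. The primal problem is

$$f^*=\min\{f(x)\mid c(x)\ge0\},\tag{P}$$

with optimal set $X^*$. For $L(x,\lambda)=f(x)-(\lambda,c(x))$ and $d(\lambda)=\inf_xL(x,\lambda)$, the dual optimal set is

$$L^*=\operatorname{Argmax}\{d(\lambda)\mid\lambda\in\mathbb R^q_+\}.\tag{D}$$

The function $d$ is concave and upper semicontinuous, and $d\le f^*$ on $\mathbb R^q_+$. Throughout the paper we assume

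**A:** $X^*$ is nonempty and bounded.

We use the following condition only where it is mentioned.

**B:** $c(\hat x)>0$ for some $\hat x$ (Slater's condition).

Under **A** and **B** the set $L^*$ is nonempty. Assumption **A** alone implies that

$$\{x:\ f(x)\le f^*+1,\ c_i(x)\ge-1,\ i=1,\dots,q\}\quad\text{is bounded}.\tag{2.1}$$

This is [11, Corollary 8.7.1] applied to $\max\{f-f^*,-c_1,\dots,-c_q\}$.

The norm $\|\cdot\|$ is Euclidean, and $v^-$ has components $\max\{-v_i,0\}$. Note that $\|(v+w)^-\|\le\|v^-\|+\|w^-\|$.

## 3. Lagrangian transformation without extrapolation

Let $\Psi_0$ be the class of continuously differentiable functions $\psi:(\tau_*,\infty)\to\mathbb R$, $-\infty\le\tau_*<0$, with the following properties:

$1^0$. $\psi(0)=0$, $\psi'(0)=1$, and $\psi(\tau)\to-\infty$ as $\tau\downarrow\tau_*$;

$2^0$. $\psi'$ is a decreasing bijection of $(\tau_*,\infty)$ onto $(0,\infty)$;

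$3^0$. the derivative $\varphi'=-(\psi')^{-1}$ of the dual kernel satisfies, for some $\mu>0$ and $\gamma\ge1$,

$$0\le t-1-\mu^{-1}\varphi'(t)\le\gamma\,\frac{(t-1)^2}{t}\qquad\forall t>0.$$

We put $\psi(\tau)=-\infty$ for $\tau\le\tau_*$. For $\gamma=1$ property $3^0$ reads

$$1-t^{-1}\le\mu^{-1}\varphi'(t)\le t-1,$$

which is the kernel condition used in [1]. It holds for the three classical transformations:

| Transformation | $\psi(\tau)$ | $\varphi'(t)$ | $\mu$ |
|---|---|---|---|
| exponential $\psi_1$ | $1-e^{-\tau}$ | $\ln t$ | $1$ |
| logarithmic MBF $\psi_2$ | $\ln(1+\tau)$ | $1-t^{-1}$ | $1$ |
| hyperbolic MBF $\psi_3$ | $\tau/(1+\tau)$ | $1-t^{-1/2}$ | $1/2$ |

None of them belongs to the class $\Psi$ of [10], which requires $\psi''$ to be bounded.

The class $\Psi_0$ also contains the transformation generated by the logarithmic-quadratic kernel of [1], and the quadratic extrapolations of $\psi_1$–$\psi_3$. Indeed, extrapolation replaces the concave function $\varphi'$ by its tangent beyond some $t_0>1$, and $3^0$ then holds with $\gamma=t_0/(t_0-1)$.

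For $k>0$ and $\lambda\in\mathbb R^q_{++}$, the LT with scaling parameters $k_i=k\lambda_i^{-2}$ is

$$\mathcal L(x,\lambda,k)=f(x)-k^{-1}\sum_{i=1}^q\lambda_i^2\,\psi\big(k\lambda_i^{-1}c_i(x)\big).$$

Starting from any $\lambda^0\in\mathbb R^q_{++}$, the LT method computes

$$x^{s+1}\in\operatorname{Argmin}\{\mathcal L(x,\lambda^s,k)\mid x\in\mathbb R^n\},\tag{3.1}$$

$$\lambda_i^{s+1}=\lambda_i^s\,\psi'\big(k(\lambda_i^s)^{-1}c_i(x^{s+1})\big),\qquad i=1,\dots,q.\tag{3.2}$$

We use the notation

$$\Delta^s=\lambda^{s+1}-\lambda^s,\qquad u^s=-k\mu^{-1}c(x^{s+1}),\qquad w^s=\Delta^s-u^s.$$

**Lemma 3.1.** *If* **A** *holds and $\psi\in\Psi_0$, then*

*1) the method (3.1)–(3.2) is well defined, and $d(\lambda^{s+1})=L(x^{s+1},\lambda^{s+1})$;*

*2) $u_i^s$ and $\Delta_i^s$ have the same sign, and*

$$w_i^s\ge0,\qquad\lambda_i^{s+1}w_i^s\le\gamma(\Delta_i^s)^2;\tag{3.3}$$

*3) for all $p\in\mathbb R^q_+$,*

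$$d(p)\le d(\lambda^{s+1})+\mu k^{-1}(u^s,p-\lambda^{s+1}),\tag{3.4}$$

*and the sequence $d(\lambda^s)$ is nondecreasing;*

*4) $u_i^s\Delta_i^s\to0$ for every $i$.*

*Proof.* 1) The function $\mathcal L(\cdot,\lambda^s,k)$ is closed and convex, and it is finite at any $x^*\in X^*$. Suppose it is bounded above on a ray $x^*+ty$, $t\ge0$, $y\ne0$. Let $\alpha>-\infty$ and $\beta_i<\infty$ be the limits of $f(x^*+ty)/t$ and $c_i(x^*+ty)/t$ as $t\to\infty$.

By $2^0$, $\psi(\tau)/\tau\to0$ as $\tau\to\infty$, and $\psi(\tau)/|\tau|\to-\infty$ as $\tau\to-\infty$. Hence each constraint term of $\mathcal L$, divided by $t$, has a nonnegative lower limit, and it tends to $+\infty$ if $\beta_i<0$. Thus $\alpha\le0$ and all $\beta_i\ge0$. By convexity the ray lies in $X^*$, contrary to **A**.

Therefore a minimizer exists [11, Theorem 27.2]. The domain of $\mathcal L(\cdot,\lambda^s,k)$ is open, so the gradient vanishes at $x^{s+1}$. By (3.2) this means $\nabla_xL(x^{s+1},\lambda^{s+1})=0$. Also $\lambda^{s+1}>0$ by $2^0$.

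2) For $t=\lambda_i^{s+1}/\lambda_i^s$, formula (3.2) gives

$$u_i^s=\mu^{-1}\lambda_i^s\varphi'(t),\qquad\Delta_i^s=\lambda_i^s(t-1).\tag{3.5}$$

The function $\varphi'$ increases and vanishes at $1$, so the signs agree. Property $3^0$ gives (3.3).

3) Inequality (3.4) is $d(p)\le L(x^{s+1},p)$. For $p=\lambda^s$ it becomes

$$d(\lambda^{s+1})\ge d(\lambda^s)+\mu k^{-1}\sum_iu_i^s\Delta_i^s,$$

where all terms of the sum are nonnegative.

4) Sum the last inequality over $s\ge1$ and use $-\infty<d(\lambda^1)\le d(\lambda^s)\le f^*$. □

**Definition 3.1.** Let $C\ge1$. A point $p$ is a *reference point* for the step from $z$ to $z^+$ if

$$\|p-z^+\|^2\le\|p-z\|^2+C\|z^+-z\|^2,\tag{3.6}$$

$$\|(z^+-z)^-\|\le C\|p-z\|.\tag{3.7}$$

A finite or infinite sequence $\{z^s\}\subset\mathbb R^q$ is *$C$-admissible* if $z^j$ is a reference point for the step from $z^s$ to $z^{s+1}$ whenever $j>s$.

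Condition (3.6) alone permits cycles. Condition (3.7) restricts only the decreasing coordinates, so it permits the upward jumps described in the introduction.

**Lemma 3.2.** *Let* **A** *hold, $\psi\in\Psi_0$ and $C=2\gamma+1$. Every $p\in\mathbb R^q_+$ with*

$$(u^s,p-\lambda^{s+1})\ge0\tag{3.8}$$

*is a reference point for the step from $\lambda^s$ to $\lambda^{s+1}$. Inequality (3.8) holds for $p\in L^*$ and for $p=\lambda^j$, $j>s$. In particular, $\{\lambda^s\}$ is $C$-admissible.*

*Proof.* We omit $s$ and write $\lambda^+$ for $\lambda^{s+1}$. From (3.8), (3.3) and $p\ge0$,

$$(\Delta,p-\lambda^+)\ge(w,p-\lambda^+)\ge-\gamma\|\Delta\|^2.$$

The identity $\|p-\lambda^+\|^2=\|p-\lambda\|^2-2(\Delta,p-\lambda^+)-\|\Delta\|^2$ now gives (3.6).

For (3.7), put $\delta_i=|p_i-\lambda_i|$ and $T_i=u_i(p_i-\lambda_i^+)$. If $\Delta_i\ge0$, then $0\le u_i\le\Delta_i$, so

$$T_i\le\Delta_i\max\{\delta_i-\Delta_i,0\}\le\delta_i^2/4.$$

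If $\Delta_i=-a<0$, then $\lambda_i^+-p_i\le\delta_i-a$, so

$$T_i\le a(\delta_i-a)+w_i(\lambda_i^+-p_i).$$

The first term is at most $(\delta_i^2-a^2)/2$. The second is nonpositive when $\delta_i\le a$. When $\delta_i>a$, it is at most $\gamma a^2\le\gamma\delta_i^2$ by (3.3). Summing over $i$ gives

$$0\le\sum_iT_i\le\big(\gamma+\tfrac12\big)\|p-\lambda\|^2-\tfrac12\|\Delta^-\|^2,$$

which implies (3.7).

Finally, (3.4) yields (3.8) whenever $d(p)\ge d(\lambda^{s+1})$. □

## 4. Finite length of admissible sequences

This section does not use the optimization problem.

**Theorem 4.1.** *For every $q$ and $C\ge1$ there is $K=K(q,C)$ such that every bounded $C$-admissible sequence in $\mathbb R^q$ satisfies*

$$\sum_s\|z^{s+1}-z^s\|\le K\operatorname{diam}\{z^s\}.$$

Here we write $\Delta^s=z^{s+1}-z^s$. For an interval of indices $I=[a,b]$ put

$$\ell(I)=\sum_{a\le s<b}\|\Delta^s\|,\qquad D(I)=\operatorname{diam}\{z^a,\dots,z^b\}.$$

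If $p$ is a reference point for all steps of $I$, then summing (3.6) gives

$$\|p-z^b\|^2\le\|p-z^a\|^2+C\sum_{a\le s<b}\|\Delta^s\|^2.\tag{4.1}$$

All constants below may depend on $q$ and $C$, but not on the sequence.

We need three lemmas. The first says that no coordinate can drop appreciably along a path of bounded length that stays close to reference points.

**Lemma 4.1.** *For $H\ge1$ and $\kappa>0$ there is $\eta>0$ with the following property. Suppose $\ell([a,b])\le H$, and every $z^s$, $a\le s<b$, lies within distance $\eta$ of some point that is a reference point for all steps of $[a,b]$. Then $\|(z^b-z^a)^-\|<\kappa$.*

*Proof.* Fix an integer $J\ge1$. For $\tau\in\{2^{-1},\dots,2^{-J}\}$, call a step long if its norm exceeds $\tau$, and short otherwise. Let $N(\tau)$ be one plus the number of long steps. Let $S(\tau)$ be the sum of the squared norms of the short steps.

A step of norm $\delta$ contributes at most

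$$\sum_{\tau<\delta}\tau+\sum_{\tau\ge\delta}\delta^2/\tau\le4\delta$$

to $\sum_\tau\big(N(\tau)\tau+S(\tau)/\tau\big)$. This sum is therefore at most $1+4H\le5H$. Choose $\tau$ with $N\tau+S/\tau\le5H/J$. Then

$$N\le5H2^J,\qquad\sqrt{NS}\le5H/J.$$

By (3.7), each long step has $\|(\Delta^s)^-\|\le C\eta$.

The short steps form at most $N$ runs. Let $[\alpha,\beta]$ be one of them, with sum of squared steps $S'$. Apply (4.1) with a reference point within $\eta$ of $z^\alpha$. This gives

$$\|z^\beta-z^\alpha\|\le2\eta+\sqrt{CS'}.$$

Summing over the long steps and the runs, and using the Cauchy–Schwarz inequality, we obtain

$$\|(z^b-z^a)^-\|\le N(C+2)\eta+\sqrt{CNS}\le5H\big(2^J(C+2)\eta+\sqrt C/J\big).$$

Choose first $J$ large and then $\eta$ small. □

The second lemma passes from small pieces of a path to the whole path.

**Lemma 4.2.** *For $0<\theta\le1$ and $M\ge1$ there is $G=G(\theta,M)$ with the following property. Let $I$ be an interval of a $C$-admissible sequence, and let $\rho>0$ with $D(I)\le\rho$. If $\ell(I')\le M\rho$ for every subinterval $I'\subset I$ with $D(I')\le\theta\rho$, then $\ell(I)\le G\rho$.*

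*Proof.* By scaling we may take $\rho=1$. Cut $I$ into consecutive blocks. A block starting at $\alpha$ ends at the first $\beta$ with $\|z^\beta-z^\alpha\|>\theta/2$. The last block may be incomplete. Without its final step, a block has diameter at most $\theta$. Hence every block has length at most $H=M+1$.

Call a complete block $[\alpha,\beta]$ *descending* if $\|(z^\beta-z^\alpha)^-\|_1\ge\theta/8$. Take $\eta$ from Lemma 4.1 with $\kappa=\theta/(8\sqrt q)$.

All terms $z^j$, $j\ge\beta$, are reference points for the steps of the block. By Lemma 4.1, a descending block therefore contains a term $z^s$, $\alpha\le s<\beta$, whose distance from every $z^j$, $j\ge\beta$, exceeds $\eta$. The terms chosen in different descending blocks are more than $\eta$ apart, and they lie in a ball of radius one. Comparing volumes, there are at most $P=(1+2/\eta)^q$ descending blocks.

Consider the sum of the coordinates of $z^s$. Along a complete block that is not descending, it increases by

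$$\|z^\beta-z^\alpha\|_1-2\|(z^\beta-z^\alpha)^-\|_1>\theta/4.$$

Between any two indices of $I$ it changes by at most $\sqrt q$. Hence there are at most $4\sqrt q(P+1)/\theta$ such blocks. We may take

$$G=H(P+1)\big(1+4\sqrt q/\theta\big).\qquad\square$$

The third lemma is a standard fact in the theory of self-contracted curves (compare [5]–[7]).

**Lemma 4.3.** *If nonzero vectors $v_1,\dots,v_r\in\mathbb R^q$ satisfy $(v_i,v_j)\ge-\|v_i\|\|v_j\|/(2q+2)$ for all $i,j$, then*

$$\sum_i\|v_i\|\le\sqrt{2q+2}\,\Big\|\sum_iv_i\Big\|.$$

*Proof.* Let $h$ be the point of least norm in the convex hull of the vectors $v_i/\|v_i\|$. By Carathéodory's theorem it is a convex combination of at most $q+1$ of them, so

$$\|h\|^2\ge\frac1{q+1}-\frac1{2q+2}=\frac1{2q+2}.$$

Minimality gives $(h,v_i)\ge\|h\|^2\|v_i\|$. Sum over $i$. □

*Proof of Theorem 4.1.* It suffices to consider finite sequences. Put $\varepsilon=1/(30(q+1))$. For nonzero vectors write $\operatorname{dir}v=v/\|v\|$, and recall that

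$$\|\operatorname{dir}v-\operatorname{dir}v'\|\le2\|v-v'\|/\|v\|.\tag{4.2}$$

Say that $I=[a,b]$ has *$m$ landmarks at range $R$* if there are terms $p_l=z^{j_l}$, $j_l\ge b$, $l=1,\dots,m$, such that for every $s\in I$:

- the vectors $p_l-z^s$ are nonzero and have norm at least $R\,D(I)$;
- their directions are pairwise at least $\varepsilon$ apart.

We prove the following statement by downward induction on $m$.

$(\mathrm S_m)$ *There are $R_m\ge2/\varepsilon$ and $K_m\ge1$ such that $\ell(I)\le K_mD(I)$ for every interval with $m$ landmarks at range $R_m$.*

For $m>(1+2/\varepsilon)^q$ there are no such intervals, so $(\mathrm S_m)$ holds. Statement $(\mathrm S_0)$ is the theorem.

Assume $(\mathrm S_{m+1})$ and define

$$\theta=\frac{\varepsilon}{2(R_{m+1}+1)},\qquad G=G(\theta,K_{m+1}),\qquad G'=2G+3,$$

$$R_m=\max\Big\{R_{m+1},\ \frac{CG'+2}{2\varepsilon}\Big\}.$$

Let $I=[a,b]$ have $m$ landmarks at range $R_m$, with $D(I)>0$. Put $e_l=\operatorname{dir}(p_l-z^b)$. Consider the closed, generally nonconvex cone

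$$\Gamma=\{0\}\cup\{v\ne0:\ \|\operatorname{dir}v-e_l\|\le3\varepsilon\text{ for some }l\}$$

and the numbers

$$r_s=\max_{s\le j\le b}\operatorname{dist}(z^j-z^s,\Gamma),\qquad s\in I.$$

1) *A new landmark.* We claim that for $I'=[\alpha,\beta]\subset I$,

$$D(I')\le\frac{r_\beta}{R_{m+1}+1}\quad\Longrightarrow\quad\ell(I')\le K_{m+1}D(I').\tag{4.3}$$

We may assume $r_\beta>0$. Let $j$ attain the maximum that defines $r_\beta$. Then $\|z^j-z^\beta\|\ge r_\beta$, and $\operatorname{dir}(z^j-z^\beta)$ is more than $3\varepsilon$ away from every $e_l$.

For $s\in I'$ the vector $z^j-z^s$ is nonzero and has norm at least $R_{m+1}D(I')$. By (4.2) its direction is within $\varepsilon$ of $\operatorname{dir}(z^j-z^\beta)$. Similarly, $\operatorname{dir}(p_l-z^s)$ is within $\varepsilon$ of $e_l$. Thus $p_1,\dots,p_m,z^j$ are $m+1$ landmarks for $I'$ at range $R_{m+1}$, and (4.3) follows from $(\mathrm S_{m+1})$.

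2) *Partition into groups.* We divide $I$ from right to left, starting with $\beta=b$. Let $\alpha$ be the largest index in $[a,\beta)$ such that

$$r_\alpha\le\varepsilon D([\alpha,\beta]),$$

and call $[\alpha,\beta]$ a *regular group*. If no such index exists, put $\alpha=a$ and call the group *exceptional*. Repeat with $\beta=\alpha$ until $a$ is reached. Only the leftmost group can be exceptional. In every group,

$$r_t>\varepsilon D([t,\beta])\qquad\text{for }\alpha<t<\beta.\tag{4.4}$$

Fix a group with $D=D([\alpha,\beta])>0$. For $i\ge0$ put $\rho_i=2^{-i}D$ and

$$I_i=\{t:\ \alpha<t<\beta,\ \ \rho_i/2<D([t,\beta])\le\rho_i\}.$$

Each nonempty $I_i$ is an interval with $D(I_i)\le\rho_i$, and $r_t>\varepsilon\rho_i/2$ on it by (4.4). By (4.3), Lemma 4.2 applies and gives $\ell(I_i)\le G\rho_i$.

The step that leaves $I_i$ has norm at most $\rho_i$. The first step of the group has norm at most $D$, and all remaining steps are zero. Therefore

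$$\ell([\alpha,\beta])\le D+(G+1)\sum_{i\ge0}\rho_i=G'D.\tag{4.5}$$

3) *A group hardly moves away from a landmark.* Let $\alpha\le t\le\beta$. By (4.5), the squared steps of the group sum to at most $G'D^2$. Hence (4.1) gives

$$\begin{aligned}-CG'D^2&\le\|p_l-z^t\|^2-\|p_l-z^\beta\|^2\\&=(z^\beta-z^t,\ 2p_l-z^t-z^\beta)\\&\le2\|p_l-z^b\|\,(z^\beta-z^t,e_l)+2D\cdot D(I).\end{aligned}$$

Since $\|p_l-z^b\|\ge R_mD(I)$ and $D\le D(I)$, the choice of $R_m$ yields

$$(z^\beta-z^t,e_l)\ge-\varepsilon D,\qquad l=1,\dots,m.\tag{4.6}$$

4) *Chords of regular groups.* Suppose the group is regular, and put $v=z^\beta-z^\alpha$. Some $t\in[\alpha,\beta]$ has $\|z^t-z^\alpha\|\ge D/2$. The vector $z^t-z^\alpha$ is within $\varepsilon D$ of $\Gamma$. In particular $m\ge1$, and by (4.2) its direction is within $7\varepsilon$ of some $e_l$. Together with (4.6), this gives

$$\|v\|\ge(v,e_l)\ge(1-7\varepsilon)D/2-\varepsilon D\ge D/4.\tag{4.7}$$

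Consequently $\operatorname{dist}(v,\Gamma)\le4\varepsilon\|v\|$, so $\operatorname{dir}v$ is within $11\varepsilon$ of one of $e_1,\dots,e_m$. Also, (4.6) with $t=\alpha$ gives $(\operatorname{dir}v,e_l)\ge-4\varepsilon$ for every $l$.

The chords $v,v'$ of any two regular groups of positive diameter therefore satisfy

$$(\operatorname{dir}v,\operatorname{dir}v')\ge-15\varepsilon=-\frac1{2q+2}.$$

5) *Summation.* The regular groups are consecutive, so the sum of their chords has norm at most $D(I)$. By Lemma 4.3, (4.5) and (4.7), their total length is at most $4G'\sqrt{2q+2}\,D(I)$. The exceptional group has length at most $G'D(I)$. Thus $(\mathrm S_m)$ holds with

$$K_m=G'\big(1+4\sqrt{2q+2}\big).\qquad\square$$

The theorem also has a consequence outside multipliers methods.

**Corollary 4.1.** *Let $0<\sigma\le1$. A bounded sequence in $\mathbb R^q$ has finite length if*

$$(z^{s+1}-z^s,\ z^j-z^s)\ge\sigma\|z^{s+1}-z^s\|^2\qquad\forall j>s.\tag{4.8}$$

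*In particular, let $F$ be convex and differentiable. Every bounded sequence $z^{s+1}=z^s-t_s\nabla F(z^s)$ whose steplengths $t_s>0$ satisfy the Armijo inequality $F(z^s)-F(z^{s+1})\ge\sigma t_s\|\nabla F(z^s)\|^2$ has finite length.*

*Proof.* Inequality (4.8) gives (3.6) and (3.7) with $C=1/\sigma$. For the gradient method and $j>s$,

$$(\Delta^s,z^j-z^s)\ge t_s\big(F(z^s)-F(z^j)\big)\ge\sigma\|\Delta^s\|^2.\qquad\square$$

Self-contracted sequences are the case $\sigma=1/2$ of (4.8). For $\sigma=0$ the conclusion fails, as a walk around the vertices of a square shows. See also [4] for nonconvergence of the gradient method with exact line search.

## 5. Convergence and rate of convergence of the LT method

We measure the constraint violation and the duality gap by

$$v_s=\|c(x^s)^-\|,\qquad d_s=\sum_{i=1}^q\lambda_i^s|c_i(x^s)|,\qquad s\ge1.$$

From now on $C=2\gamma+1$ and $K=K(q,C)$.

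**Theorem 5.1.** *Let* **A** *hold, $\psi\in\Psi_0$, $k>0$ and $\lambda^0\in\mathbb R^q_{++}$, and let $\{x^s,\lambda^s\}$ be generated by (3.1)–(3.2). If $L^*=\varnothing$, then $\|\lambda^s\|\to\infty$. If $L^*\ne\varnothing$, in particular under* **B**, *then $\Lambda=\sup_s\|\lambda^s\|$ is finite and*

*1) the sequence $\{\lambda^s\}$ converges to a point of $L^*$, and*

$$\sum_{s\ge0}\|\lambda^{s+1}-\lambda^s\|\le2K\Lambda;$$

*2) the sequence $\{x^s\}$ is bounded, all its limit points belong to $X^*$, and*

$$\sum_{s\ge1}v_s\le\frac{2\mu K\Lambda}{k},\qquad\sum_{s\ge1}d_s\le\frac{2\mu(\gamma+1)K\Lambda^2}{k};$$

*3) both $|f(x^s)-f^*|$ and $f^*-d(\lambda^s)$ are at most $\Lambda v_s+d_s$, hence summable over $s\ge1$, and*

$$f^*-d(\lambda^s)=o(s^{-1}),\qquad\min_{1\le l\le s}\big(v_l+d_l+|f(x^l)-f^*|\big)=o(s^{-1}).$$

Under **B** the multipliers are bounded for the usual reason:

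$$(\lambda^s,c(\hat x))\le f(\hat x)-d(\lambda^s)\le f(\hat x)-d(\lambda^1),\qquad s\ge1.$$

Without **B** we must exclude an escape to infinity through repeated jumps.

**Lemma 5.1.** *Let* **A** *hold and $\psi\in\Psi_0$. If $\{\lambda^s\}$ is unbounded, then $\|\lambda^s\|\to\infty$ and $L^*=\varnothing$.*

*Proof.* 1) Let $\Omega$ be the set of limits of $\lambda^j/\|\lambda^j\|$ along subsequences with $\|\lambda^j\|\to\infty$. Every $\omega\in\Omega$ is nonnegative. Dividing (3.8) with $p=\lambda^j$ by $\|\lambda^j\|$, passing to the limit and using $w^s\ge0$, we obtain

$$(\Delta^s,\omega)\ge(u^s,\omega)\ge0\qquad\forall s,\ \forall\omega\in\Omega.\tag{5.1}$$

Thus $(\lambda^s,\omega)$ is nondecreasing. It is unbounded along the subsequence that defines $\omega$, so

$$(\lambda^s,\omega)\to\infty\qquad\forall\omega\in\Omega.\tag{5.2}$$

Hence $\|\lambda^s\|\to\infty$ and $\operatorname{dist}(\lambda^s/\|\lambda^s\|,\Omega)\to0$.

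2) Large jumps start near zero. More precisely, for fixed $\zeta>0$ and along any subsequence,

$$\Delta_i^s\to\infty\ \text{ and }\ \Delta_i^s\ge\zeta\lambda_i^s\quad\Longrightarrow\quad\lambda_i^s\to0.\tag{5.3}$$

Indeed, (3.5) gives $u_i^s\ge\mu^{-1}\varphi'(1+\zeta)\lambda_i^s$, while $u_i^s\Delta_i^s\to0$ by Lemma 3.1.

It follows that the ratios $\|\lambda^{s+1}\|/\|\lambda^s\|$ are bounded. Otherwise take a subsequence on which they tend to infinity and $\lambda^{s+1}/\|\lambda^{s+1}\|\to\omega\in\Omega$. By (5.3), $\lambda_i^s\to0$ on this subsequence whenever $\omega_i>0$. This contradicts (5.2).

3) Suppose now that $\lambda^*\in L^*$, and put $\rho_s=\|\lambda^s-\lambda^*\|$. There is $M\ge1$ with $\rho_{s+1}\le M\rho_s$ for all large $s$. Let $h_j=(2M)^j$, and let $t_j$ be the first index with $\rho_{t_j}\ge h_j$. For large $j$,

$$h_j\le\rho_{t_j}\le Mh_j,\qquad\rho_{t_{j+1}}\ge2\rho_{t_j}.$$

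By Lemma 3.2 and Theorem 4.1,

$$\ell([0,t_{j+1}])\le2K\rho_{t_{j+1}}.\tag{5.4}$$

The point $\lambda^*$ is a reference point for every step. So (4.1) and (5.4) give

$$\tfrac34\rho_{t_{j+1}}^2\le C\sum_{t_j\le s<t_{j+1}}\|\Delta^s\|^2\le2CK\rho_{t_{j+1}}\max_{t_j\le s<t_{j+1}}\|\Delta^s\|.$$

Hence there are $s_j\in[t_j,t_{j+1})$ and a coordinate $i_j$ with $|\Delta_{i_j}^{s_j}|\ge\zeta_0h_j$, where $\zeta_0>0$ does not depend on $j$.

A negative component satisfies $(\Delta_i^s)^2\le u_i^s\Delta_i^s\to0$. Therefore the selected component is positive for large $j$. Since $\|\lambda^{s_j}\|=O(h_j)$, implication (5.3) yields

$$\lambda_{i_j}^{s_j}\to0,\qquad\lambda_{i_j}^{s_j+1}\ge\zeta_0h_j.\tag{5.5}$$

4) There are only $q$ coordinates. Hence for infinitely many $j$ there is $j'$ with $j<j'\le j+q$ and $i_{j'}=i_j$. By (5.5), for large $j$ this coordinate drops by at least $\zeta_0h_j/2$ over the interval $I=[s_j+1,s_{j'}]$. By (5.4), $\ell(I)\le Hh_j$ with $H\ge1$ independent of $j$.

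By (5.1), every point $\lambda^*+t\omega$, with $t\ge0$ and $\omega\in\Omega$, satisfies (3.8) for all $s$. It is therefore a reference point for all steps. By part 1), each $\lambda^s$, $s\in I$, lies within $o(h_j)$ of such a point, uniformly in $s\in I$.

After division by $h_j$, Lemma 4.1 with $\kappa=\zeta_0/2$ excludes the drop for large $j$. This contradiction shows that $L^*=\varnothing$. □

*Proof of Theorem 5.1.* By Lemma 5.1, it suffices to show that 1)–3) hold whenever $\Lambda<\infty$. This will show in particular that $L^*\ne\varnothing$ in that case.

Lemma 3.2 and Theorem 4.1 give the length bound in 1). Hence $\lambda^s$ converges to some $\bar\lambda\ge0$.

The positive components of $u^s$ do not exceed those of $\Delta^s$, so

$$v_{s+1}\le\mu k^{-1}\|\Delta^s\|.$$

If $\Delta_i^s\ge0$, then $\lambda_i^{s+1}|u_i^s|\le\lambda_i^{s+1}|\Delta_i^s|$. If $\Delta_i^s<0$, then $|\Delta_i^s|\le\lambda_i^s$, and (3.3) gives

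$$\lambda_i^{s+1}|u_i^s|=\lambda_i^{s+1}|\Delta_i^s|+\lambda_i^{s+1}w_i^s\le(\lambda_i^{s+1}+\gamma\lambda_i^s)|\Delta_i^s|.$$

Therefore

$$d_{s+1}\le\mu k^{-1}(\gamma+1)\Lambda\|\Delta^s\|.$$

Summing over $s$ proves the two bounds in 2).

Next, Lemma 3.1 gives

$$f(x^s)=d(\lambda^s)+(\lambda^s,c(x^s))\le d(\lambda^s)+d_s\le f^*+d_s.\tag{5.6}$$

Since $v_s\to0$ and $d_s\to0$, the sequence $\{x^s\}$ is bounded by (2.1), and its limit points belong to $X^*$. Thus $f(x^s)\to f^*$, and (5.6) gives $d(\lambda^s)\to f^*$. By upper semicontinuity $d(\bar\lambda)=f^*$, so $\bar\lambda\in L^*$. This completes 1) and 2).

Finally,

$$f^*=d(\bar\lambda)\le f(x^s)-(\bar\lambda,c(x^s))\le f(x^s)+\Lambda v_s.$$

Together with (5.6), this gives the bounds in 3). The two sequences in the last assertion of 3) are nonnegative, nonincreasing and summable, so they are $o(s^{-1})$. □

**Remark 5.1.** Summability is the best general estimate for the violations in the exponential method. Let $a_1>a_2>\dots>0$ be summable, and define $\lambda^s=\lambda^{s-1}\exp(ka_s/\lambda^{s-1})$. This sequence increases to a finite limit $\bar\lambda$, because the increments of $\ln\lambda^s$ are at most $ka_s/\lambda^0$. Choose $f$ on $\mathbb R$ with a continuous strictly increasing derivative such that $f'(-a_s)=\lambda^s$ for $s\ge1$ and $f'(0)=\bar\lambda$. The problem $\min\{f(x)\mid x\ge0\}$ satisfies **A** and **B**. With $\psi=\psi_1$ the method generates $x^s=-a_s$, so $v_s=a_s$.

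**Remark 5.2.** The constant in Lemma 3.2 does not depend on $k$. Under **A** and **B**, the length bound therefore holds also when step $s$ uses an arbitrary penalty parameter $k^{(s)}>0$. If these parameters are bounded below by $k>0$, then all of 1)–3) remain true with the same proof.

## 6. Transformations with bounded derivative

Besides $\psi_1$–$\psi_3$, the paper [10] considers the log-sigmoid and CHKS transformations

$$\psi_4(\tau)=2\big(\ln2+\tau-\ln(1+e^\tau)\big),\qquad\psi_5(\tau)=\tau-\sqrt{\tau^2+4\eta}+2\sqrt\eta,\quad\eta>0,$$

and extrapolates all five quadratically. By Theorem 5.1, the first three converge without this modification. The last two satisfy $0<\psi'<2$, and without modification they can fail.

**Theorem 6.1.** *Let $\psi\in C^2(\mathbb R)$ satisfy $\psi'(0)=1$, $\psi''<0$, $0<\psi'\le M$, and $\psi'(\tau)\to0$ as $\tau\to\infty$. For every $k>0$ there are $\lambda^0>0$ and a problem (P) with $n=q=3$, affine constraints and Lipschitz continuous $\nabla f$, satisfying* **A** *and* **B**, *such that the method (3.1)–(3.2) gives*

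$$\lambda^s\to(1,0,0)\notin L^*,\qquad v_s\to3.$$

*Proof.* 1) Put $\tau_0=1$. Let $\tau_{s+1}\in(0,\tau_s)$ be the unique root of

$$1+\tau=(1+\tau_s)\,\psi'\big(2k\tau/(1+\tau_s)\big).$$

By the mean value formula, $\alpha\tau_{s+1}\le\tau_s-\tau_{s+1}\le\beta\tau_{s+1}$. Here $\alpha$ and $\beta$ are the minimum and maximum of $2k|\psi''|$ on $[0,2k]$. Hence $\tau_s\to0$, and with $\theta=(1+\beta)^{-2}$,

$$(\tau_j-\tau_s)^2\ge\alpha^2\theta^{s+1}\qquad\forall j\ne s.$$

2) Define

$$\Theta(\tau,y)=\tfrac12(\tau^2+y^2)+\sup_{j\ge1}\big\{\tau_j\tau-\tfrac12\tau_j^2+2(-1)^jy\big\}.$$

This function is finite and strongly convex. Its conjugate $F$ therefore grows superlinearly and has a Lipschitz continuous gradient. Moreover $\min F=-\Theta(0,0)=0$.

If $s\ge1$ and $8|y|\le\alpha^2\theta^{s+1}$, then the supremum at $(\tau_s,y)$ is attained by $j=s$. Consequently

$$\nabla F\big(2\tau_s,\ y+2(-1)^s\big)=(\tau_s,y).\tag{6.1}$$

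Consider the problem with

$$f(x)=x_1+F(x_1,x_2)+\tfrac12x_3^2,\qquad c(x)=(x_1,\ x_3+x_2-1,\ x_3-x_2-1).$$

It satisfies **A** and **B**. Feasible points have $x_1\ge0$ and $x_3\ge1$, so $f^*\ge1/2$. On the other hand $d(1,0,0)=0$. There is no duality gap, so $(1,0,0)\notin L^*$.

3) Choose $\delta>0$ so small that $8M\delta\le\alpha^2\theta^2$ and $\psi'(k/(M\delta))\le\theta^2/M$. Put $\lambda^0=(2,\delta,\delta)$ and $\lambda_1^s=1+\tau_s$. For $i=2,3$ and $s\ge1$, let $\lambda_i^s$ be the unique positive solution of

$$\lambda_i^s=\lambda_i^{s-1}\,\psi'\Big(k(\lambda_i^{s-1})^{-1}\big(2\lambda_i^s-1+2(-1)^{s+i}\big)\Big).$$

It exists because the right side is positive and decreasing in the unknown.

Each step multiplies $\lambda_i$ by at most $M$. When $s+i$ is even, the factor is at most $\psi'(k/\lambda_i^{s-1})$. By induction over pairs of steps, $\lambda_i^{2j}\le\delta\theta^{2j}$. Hence

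$$\lambda_i^s\le M\delta\theta^{s-1}\le\alpha^2\theta^{s+1}/8,\qquad i=2,3.$$

4) Put

$$x^s=\big(2\tau_s,\ \lambda_2^s-\lambda_3^s+2(-1)^s,\ \lambda_2^s+\lambda_3^s\big).$$

By (6.1), $\nabla_xL(x^s,\lambda^s)=0$. Also $c_1(x^s)=2\tau_s$ and $c_i(x^s)=2\lambda_i^s-1+2(-1)^{s+i}$ for $i=2,3$, so (3.2) holds.

Thus $x^s$ is a stationary point of $\mathcal L(\cdot,\lambda^{s-1},k)$. This function is strictly convex, because $c$ is affine and injective. Therefore $\{x^s,\lambda^s\}$ is the sequence generated by the method, and the two limits follow. □

## 7. Concluding remarks

With dynamic scaling and exact minimization, the exponential and modified barrier multipliers obey under **A** the same alternative as those of the quadratic augmented Lagrangian. They converge along a path of finite length if a dual solution exists, and their norms tend to infinity otherwise.

Four questions are left open.

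First, the constant $K(q,C)$ given by our induction grows very rapidly with $q$. The estimates of section 5 describe the behavior on each fixed problem and are not practical complexity bounds. We do not know the true growth of $K$.

Second, the class $\Psi_0$ does not contain the whole class $\Psi$ of [10]. For example, the extrapolated $\psi_4$ and $\psi_5$ violate the left inequality in $3^0$. We do not know whether their multipliers always have finite length.

Third, we have proved that the primal sequence approaches $X^*$, and have not proved that it converges to a single point when the primal solution is not unique.

Fourth, the analysis uses exact minimization in (3.1). An extension to the primal-dual LT method of [10] would require a version of Theorem 4.1 that tolerates the errors of a Newton step.
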